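# Multi-Commodity Nash Flows Over Time with Source Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash flows over time model selfish traffic in networks with capacities and transit times. Their description by thin flows and phases needs a common order of all flow particles, which is lost when users have different origins and destinations. We study a variant of the model in which all waiting takes place in front of the sources. A saturated arc still imposes a waiting time, but a particle serves the waiting times of its whole route before it departs.

For arbitrary origin-destination pairs, rational transit times, a finite time horizon and piecewise constant inflow rates, we show that equilibria exist and that each has finitely many phases. Each phase is given by a thin flow, which solves a convex quadratic program. For constant inflow rates the arrival curves are unique and can be approximated in pseudo-polynomial time. For finite supplies and a sufficiently large horizon, the price of anarchy of the total arrival time is at most 36/5. For one commodity with constant inflow and finite capacities, that of the makespan is exactly 4/3. When supplies are finite and every route has exactly one bottleneck, the finiteness of phases carries over to the usual deterministic queuing model.

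## 1 Introduction

Road users travel between many different places, choose their routes selfishly, and meet congestion that changes during the trip. A mathematical theory of traffic should handle all three features at once. So far, the structural theory of dynamic equilibria mostly gives up the first.

**Flows over time.** In the model of Ford and Fulkerson [10], each arc has a transit time and a capacity that limits the flow rate. With integral transit times, a flow over time can be represented by static flows in the *time-expanded network*, which has a copy of each node for each time step. See [25] for an introduction.

**Nash equilibria for the deterministic queuing model.** In this model, flow that exceeds the capacity of an arc waits there in a first-in-first-out (FIFO) queue. For a single commodity, Koch and Skutella [14] describe the derivatives of an equilibrium by static *thin flows with resetting*. Existence, uniqueness and long-term behavior for constant inflow are established in [6, 7, 21]. Thin flows can be computed in strongly polynomial time [5], but the number of phases can be infinite ([18], as reported in [5]). The price of anarchy of the makespan is at least $e/(e-1)$, and a matching upper bound holds under additional assumptions [8].

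Sering and Skutella [23] extend thin flows to several sources and sinks. They place queues in front of the sources and let each particle choose its origin. For fixed origin-destination pairs they identify cyclic interdependencies between the commodities as the main obstacle, and they leave the structure of equilibria open. Such equilibria exist [6, 22] but need not be unique [12]. Sering [22] characterizes them by thin flow conditions that couple all particles in one infinite-dimensional system. Route costs are monotone if each route has a single bottleneck [19], but not in general [20].

**Our contribution.** We keep the origin-destination pairs and use queues in front of the sources for *all* waiting. The cyclic interdependencies remain. Nevertheless, we obtain the following for rational transit times and a finite horizon $T$.

- For piecewise constant inflow rates, equilibria exist and each consists of finitely many thin flow phases. For rational data, a finite algorithm finds one exactly (Theorems 3 and 5–7).
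- For constant inflow rates, the equilibria are the minimizers of a convex functional. Their arrival curves are unique and can be approximated in pseudo-polynomial time (Theorems 11 and 12).
- For constant rates and finite capacities, journey times are bounded independently of $T$ exactly when the rates can be routed by a static flow (Theorem 13).
- For finite supplies and large $T$, the total arrival time is within a factor $36/5$ of the optimum. For one commodity with constant rate and finite capacities, the tight factor for the makespan is $4/3$ (Theorems 14 and 15).

These results address, for the modified model, the four questions at the end of [23]: multi-commodity structure, complexity of thin flows, finiteness of phases, and the price of anarchy. For FIFO queues on the arcs, they imply finitely many phases when supplies are finite and each route has exactly one bottleneck (Corollary 9). They do not settle the general FIFO case.

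The main idea is to stop ordering the particles. We cut the time axis into unit intervals and traverse all of them simultaneously. An equilibrium then becomes, piece by piece, a steepest descent trajectory of a polyhedral convex function.

Several ingredients have precedents. Entry delays that are sums of dual variables appear in the ramp metering model of Kelly and Williams [13], which has no transit times. Time slots on arcs that are priced in money are studied in [1, 11]. With zero transit times, our equilibria follow a fluid version of the oldest-cell-first rule [17], and fluid models of max-weight rules are treated as polyhedral subgradient flows in [24]. Our proofs adapt the minimal-norm property of such flows [3] and the Brézis–Ekeland principle [4]. They also adapt the observation of Baillon and Haraux [2] that periodic solutions differ by constants.

**Outline.** Section 2 explains the setting informally, and Section 3 fixes the notation. Section 4 develops the structure of equilibria. Section 5 treats uniqueness and computation, and Section 6 treats efficiency. The proofs are in the appendix.

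## 2 Settings for Routing Games with Multiple Origin-Destination Pairs

A queue rations capacity by asking for a payment in time. At a single bottleneck, the right to pass at time $\theta$ costs a waiting time $q(\theta)$, which is positive only if the bottleneck is saturated. It does not matter whether the particle waits at the bottleneck or at home.

In a network this distinction matters. If a particle pays each waiting time at the arc that causes it, we get the deterministic queuing model. If it pays them all at its source and then travels without stopping, we get the model of this paper.

One can think of a booking system without money. The system posts a *charge*, measured in time, for each arc and each moment. A user may book any trip for which she will have waited, by its departure, at least the sum of the charges along it. She takes the charges as given and picks the trip that arrives first. In equilibrium the capacities are respected and unused capacity is free. The charges do not depend on the commodity.

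For example, take two consecutive arcs with capacity 1 and transit time 0. Commodity 1 uses the first arc, commodity 2 the second, and commodity 3 both. If all inflow rates are 1, both charges are $\theta/3$ and the arrival rates are $(2/3,2/3,1/3)$. FIFO queues on the arcs give $(1/2,2/3,1/3)$. Under heavy overload, a commodity can be shut out: if the first two inflow rates are 2, commodity 3 does not travel at all.

With positive transit times, a particle competes for an arc with flow that is released later at a closer source. So its choice depends on the future, as in [23, Figure 1], and particles cannot be processed in order of release.

## 3 Flow Dynamics

Let $G=(V,E)$ be a directed graph with transit times $\tau_e\ge0$ and capacities $\nu_e\in(0,\infty]$. The arcs of finite capacity are the *bottlenecks* and form the set $B$. Every directed cycle has positive transit time. The transit times and the *horizon* $T>0$ are integers; rational values reduce to this case by scaling time.

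Commodity $i\in\{1,\dots,n\}$ has a source $s_i$ and a sink $t_i\ne s_i$. Its *routes* are the $s_i$-$t_i$-walks. They form a non-empty set $\mathcal P_i$, and we regard these sets as disjoint. We assume that every route contains a bottleneck.

We write $\tau_P$ for the transit time of a route $P$. For an occurrence of $e$ in $P$, let $\sigma_{P,e}$ be the transit time of the part of $P$ after it. Sums over $e\in P$ or $P\ni e$ count every occurrence.

**Particles.** The inflow rate of commodity $i$ is a non-negative step function $r_i$ on $[0,\infty)$ with finitely many steps. Let $R_i(\theta)=\int_0^\theta r_i$. We speak of *constant rates* if each $r_i$ is a positive constant, and of *finite supplies* if each $r_i$ eventually vanishes.

Flow released from time $T$ on will never travel. By adding dummy flow after $T$ where necessary, we may therefore assume that $R_i$ is unbounded. Particle $\phi\ge0$ has the *release time*
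$$\varrho_i(\phi)=\max\{\theta\ge0 : R_i(\theta)\le\phi\}.$$
The function $\varrho_i$ is strictly increasing and right-continuous. Its domain splits into finitely many half-open *pieces* on which it is affine. The slope on a piece is the reciprocal of the corresponding inflow rate.

**Flows over time.** A *flow over time* $f$ consists of measurable functions $f_P\ge0$ that vanish outside $[\tau_P,T)$ and satisfy
$$f_e(\theta):=\sum_{P\ni e}f_P(\theta+\sigma_{P,e})\le\nu_e\qquad\text{for all }e\text{ and almost all }\theta.$$
Here $f_P(\theta)$ is the rate at which flow on $P$ *arrives* at the sink, and $f_e$ is the outflow rate of $e$. Only finitely many routes have $\tau_P<T$. Release times will be enforced by the equilibrium conditions.

The *arrival rate*, the *arrival curve* and the *age* of commodity $i$ are
$$a_i=\sum_{P\in\mathcal P_i}f_P,\qquad A_i(\theta)=\int_0^\theta a_i,\qquad w_i(\theta)=\theta-\varrho_i(A_i(\theta)).$$
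An older particle can book every trip that a younger one can, so we let the particles of a commodity arrive in order of release. Thus $w_i(\theta)\le\theta$ is the age of the next particle to arrive. Particle $\phi<A_i(T)$ arrives at time $\ell_i(\phi)=\inf\{\theta:A_i(\theta)>\phi\}$. The other particles stay at the source.

**Charges.** Charges are measurable functions $q_e\ge0$ that vanish outside $[0,T)$, with $q_e=0$ for $e\notin B$. Arriving at time $\theta$ via $P$ requires the journey time
$$c_P(\theta)=\tau_P+\sum_{e\in P}q_e(\theta-\sigma_{P,e}).$$

## 4 Multi-Commodity Nash Flows over Time with Source Queues

**Definition 1 (Nash flow with source queues).** A flow over time $f$ is a *Nash flow with source queues*, or *equilibrium*, if there are charges such that, for all $i$, all $P\in\mathcal P_i$, all $e\in B$ and almost all $\theta\in[0,T)$,
$$w_i(\theta)\le c_P(\theta),\tag{N1}$$
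$$f_P(\theta)>0\ \Rightarrow\ w_i(\theta)=c_P(\theta),\tag{N2}$$
$$q_e(\theta)>0\ \Rightarrow\ f_e(\theta)=\nu_e.\tag{N3}$$

By (N2), each traveling particle waits exactly the sum of its charges. In particular, it does not depart before its release. By (N1), no particle $\phi>A_i(\theta)$ could have booked a trip that arrives at time $\theta$. By (N3), only saturated arcs cause waiting.

**Folding the time axis.** Let $I=\{1,\dots,n\}\times\{0,\dots,T-1\}$. Let $X$ be the polytope of non-negative vectors $x=(x_{P,k})$, indexed by routes $P$ and integers $\tau_P\le k<T$, with
$$\sum_{P\ni e}x_{P,k+\sigma_{P,e}}\le\nu_e\qquad(e\in B,\ 0\le k<T).$$
Undefined entries count as zero. These vectors are the static multi-commodity flows in the time-expanded network. Put $a_{i,k}(x)=\sum_{P\in\mathcal P_i}x_{P,k}$ and $\tau(x)=\sum_{P,k}\tau_Px_{P,k}$. For $\mathbf w\in\mathbb R^I$ define
$$H(\mathbf w)=\max_{x\in X}\ \mathbf w\cdot a(x)-\tau(x),\qquad g(x,\mathbf w)=H(\mathbf w)-\mathbf w\cdot a(x)+\tau(x)\ge0.\tag{1}$$
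The optimal face $X(\mathbf w)=\{x\in X:g(x,\mathbf w)=0\}$ plays the role of the current shortest paths network.

For a flow over time and $\xi\in[0,1)$, set
$$x_{P,k}(\xi)=f_P(k+\xi),\qquad \mathbf w_{i,k}(\xi)=w_i(k+\xi).$$
Up to null sets, this identifies flows over time with measurable maps $x\colon[0,1)\to X$.

**Lemma 2.** *A flow over time is an equilibrium if and only if $x(\xi)\in X(\mathbf w(\xi))$ for almost all $\xi$.*

The charges are the dual variables of (1). [See B.1.] A minimax argument then gives existence. [See B.2.]

**Theorem 3.** *Every instance of the model of Section 3 has an equilibrium.*

**Thin flows.** Among the optimal static flows, an equilibrium selects one whose arrival rates are closest to the inflow rates.

**Definition 4 (Thin flow).** Let $\mathbf w\in\mathbb R^I$ and $\mathbf r\in\mathbb R^I_{>0}$. A *thin flow* for $(\mathbf w,\mathbf r)$ is a minimizer of
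$$\sum_{j\in I}\frac{(a_j(x)-\mathbf r_j)^2}{\mathbf r_j}\qquad\text{over }x\in X(\mathbf w).\tag{TF}$$

Thin flows exist, and by strict convexity they all have the same vector $a(x)$. In arc variables, (TF) is a convex quadratic program of size polynomial in the input and $T$. For rational data it is solvable in time polynomial in that size [15].

Given a flow over time, let $\mathbf r_{i,k}(\xi)$ be the inflow rate of the piece that contains $A_i(k+\xi)$.

**Theorem 5.** *In every equilibrium, $x(\xi)$ is a thin flow for $(\mathbf w(\xi),\mathbf r(\xi))$ for almost all $\xi$.*

So $\mathbf w$ moves in the direction of steepest descent of $H(\mathbf w)-\mathbf r\cdot\mathbf w$, in the norm weighted by $\mathbf r$. [See B.3.]

**Constructing Nash flows.** While $\mathbf r$ is fixed, there are only finitely many such directions, and each change of direction lowers the speed. This gives the main structural result. [See B.4.]

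**Theorem 6.** *For every equilibrium there are finitely many points $0=\xi_0<\dots<\xi_p=1$ such that all arrival curves are affine on each interval $[k+\xi_{m-1},k+\xi_m]$. The same curves arise from an equilibrium that uses a single thin flow in each phase $(\xi_{m-1},\xi_m)$ and whose charges are affine in each phase.*

Once the sequence of thin flows is known, the phase lengths solve a system of linear inequalities. [See B.5.]

**Theorem 7.** *For rational input data, a finite algorithm computes an equilibrium with finitely many phases whose flow rates and breakpoints are rational.*

**Networks with one bottleneck per route.** Here the place of waiting is irrelevant. A *FIFO Nash flow* is an equilibrium of the deterministic queuing model in the path-based form of [6]. Almost every particle departs at its release time on a route that minimizes its arrival time.

**Lemma 8.** *Suppose that supplies are finite and that every route contains exactly one occurrence of a bottleneck. For every FIFO Nash flow and every sufficiently large $T$, there is a Nash flow with source queues that has the same arrival curves.*

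[See B.6.] Together with Theorem 6 this gives the following.

**Corollary 9.** *Under the assumptions of Lemma 8, with rational transit times and piecewise constant inflow rates, the arrival curves of every multi-commodity FIFO Nash flow are piecewise linear with finitely many pieces.*

## 5 Constant Inflow Rates

In this section the rates are constant, so $w_i(\theta)=\theta-A_i(\theta)/r_i$. We equip $\mathbb R^I$ with the inner product $\langle u,v\rangle=\sum_{i,k}r_iu_{i,k}v_{i,k}$ and its norm. For every flow over time, $\mathbf w$ is Lipschitz continuous on $[0,1]$ and satisfies
$$\mathbf w'=\mathbf 1-a(x)/\mathbf r\ \text{ a.e.},\qquad \mathbf w_{i,0}(0)=0,\qquad \mathbf w_{i,k+1}(0)=\mathbf w_{i,k}(1),\tag{2}$$
where division is coordinatewise. Fix $L$ with $\|\mathbf 1-a(x)/\mathbf r\|\le L$ for all $x\in X$.

The *gap* of $f$ is $\Gamma(f)=\int_0^1g(x(\xi),\mathbf w(\xi))\,d\xi$. Since $\int_0^TA_ia_i=A_i(T)^2/2$, we have
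$$\Gamma(f)=\int_0^1\big(H(\mathbf w)+\tau(x)\big)\,d\xi-\sum_i\int_0^T\theta\,a_i(\theta)\,d\theta+\sum_i\frac{A_i(T)^2}{2r_i}.\tag{3}$$
As $\mathbf w$ depends affinely on $f$, the gap is convex. By Lemma 2 and Theorem 3, its minimum is zero and its minimizers are the equilibria. Although $\Gamma$ need not be strictly convex, it controls the entire arrival curves.

**Lemma 10.** *For constant rates, any two flows over time $f,\tilde f$ satisfy, for all $i$ and all $\theta\in[0,T]$,*
$$|w_i(\theta)-\tilde w_i(\theta)|\le8\sqrt{TL/r_i}\;\big(\Gamma(f)+\Gamma(\tilde f)\big)^{1/4}.$$

The distance between two steepest descent trajectories cannot grow. By the boundary conditions in (2), it cannot shrink either. Comparing each trajectory with its own time shifts then shows that the difference vector is constant, and therefore zero. [The quantitative proof is in B.7.] The case of gap zero gives uniqueness.

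**Theorem 11.** *For constant rates and a given horizon, the equilibria form a convex set and all have the same arrival curves.*

Let $U$ be the largest finite capacity or inflow rate, divided by $r_{\min}=\min_ir_i$.

**Theorem 12.** *For constant rates and rational data, each equilibrium curve $A_i$ can be computed up to a uniform error of $\varepsilon r_i$ by solving one convex quadratic program. The running time is polynomial in the input size, $T$, $U$ and $1/\varepsilon$.*

The program minimizes a discretization of (3). [See B.8.]

## 6 Stability and Price of Anarchy

We first show that selfish booking sustains all rates that the network can carry, even at full load. The single-commodity FIFO counterpart is due to Cominetti, Correa and Olver [7], who also use the dual of a static minimum cost flow problem.

**Theorem 13.** *Let the rates be constant and all capacities finite. The ages in all equilibria are bounded by a constant independent of $T$ if and only if there is a static multi-commodity flow with values $r_1,\dots,r_n$ that respects the capacities.*

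[See B.9.] Next we compare equilibria with centrally planned *schedules*. In a schedule, each particle departs no earlier than its release, follows a route of its commodity, and may wait anywhere. The outflow rate of each arc is at most its capacity. In particular, every FIFO Nash flow is a schedule.

**Theorem 14.** *Let the supplies be finite and $T$ sufficiently large. In every equilibrium the whole supply arrives, and the total arrival time $\sum_i\int\ell_i(\phi)\,d\phi$ is at most $36/5$ times that of any schedule that delivers the whole supply.*

The proof is a dual fitting argument in the spirit of [16]. A particle that arrives late faces high charges on its planned route. The total of all charges, in turn, is at most the total arrival time. [See B.10.]

**Theorem 15.** *Consider one commodity with a constant rate, and let all capacities be finite. If an equilibrium delivers $M>0$ units by time $\theta\le T$, where $M=A_1(\theta)$, then every schedule needs time at least $\frac34\theta$ to deliver $M$ units. The constant is best possible.*

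The proof identifies an equilibrium explicitly. It uses successive shortest paths with delayed starting times, a construction taken from Frascaria and Olver [11]. [See B.11.]

## 7 Conclusion and Outlook

Cyclic interdependencies between commodities do not by themselves prevent a theory of thin flows and phases. If all waiting happens at the sources, the time offsets along a route are fixed, and folding the time axis replaces the missing order of the particles.

Several questions remain. Our uniqueness proof uses both constant rates and a finite horizon, and we make no claim without them. The folding needs rational transit times and causes the pseudo-polynomial running time. It would also be useful to have a decentralized procedure that finds the charges.

## A Additional Lemmas

### A.1 The static gap

**Lemma 16.** *For $x,y\in X$ and $\mathbf w,\mathbf z\in\mathbb R^I$,*
$$g(x,\mathbf z)+g(y,\mathbf w)=g(x,\mathbf w)+g(y,\mathbf z)+(a(x)-a(y))\cdot(\mathbf w-\mathbf z).\tag{4}$$
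*For constant rates, also $|g(x,\mathbf w)-g(x,\mathbf z)|\le2L\|\mathbf w-\mathbf z\|$.*

*Proof.* The identity follows by inserting (1). For $y\in X(\mathbf w)$ it gives $g(x,\mathbf w)-g(x,\mathbf z)\le(a(y)-a(x))\cdot(\mathbf w-\mathbf z)$. The right side equals $\langle(a(y)-a(x))/\mathbf r,\mathbf w-\mathbf z\rangle\le2L\|\mathbf w-\mathbf z\|$. Exchanging $\mathbf w$ and $\mathbf z$ finishes the proof. ∎

### A.2 Total charges

**Lemma 17.** *Every equilibrium satisfies $A_i(T)\le R_i(T)$ for all $i$, and*
$$\sum_{e\in B}\nu_e\int_0^Tq_e\le\sum_i\int_0^T\theta\,a_i(\theta)\,d\theta.$$

*Proof.* If $\theta<T$ and $A_i(\theta)\ge R_i(T)$, then $w_i(\theta)<0$. By (N2), $a_i$ vanishes at almost all such times, which gives the first claim. By (N3) and (N2),
$$\sum_{e\in B}\nu_e\int q_e=\sum_e\int q_ef_e=\sum_P\int(c_P-\tau_P)f_P=\sum_i\sum_{P\in\mathcal P_i}\int(w_i-\tau_P)f_P.$$
Now use $w_i(\theta)\le\theta$. ∎

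## B Proofs

### B.1 Proof of Lemma 2

The dual of (1) minimizes $\sum_{e\in B}\sum_k\nu_eq_{e,k}$ over $q\ge0$ subject to
$$\tau_P+\sum_{e\in P}q_{e,k-\sigma_{P,e}}\ge\mathbf w_{i,k}\qquad(P\in\mathcal P_i,\ \tau_P\le k<T),$$
where $q_{e,k}=0$ for $e\notin B$. Identify $q_{e,k}(\xi)$ with $q_e(k+\xi)$. For $k<\tau_P$, condition (N1) holds automatically because $w_i(k+\xi)\le k+\xi<\tau_P$. So (N1) is dual feasibility, while (N2) and (N3) are complementary slackness.

It remains to choose optimal dual solutions measurably. The dual optimum is attained at a basic solution, and each of the finitely many bases defines an affine function of $\mathbf w$. Taking the first basis that is feasible and optimal gives a Borel selection. ∎

In the same way, an optimal vertex of $X$ can be chosen measurably. Hence $f$ is an equilibrium if and only if it maximizes
$$\operatorname{val}_w(\tilde f)=\sum_i\sum_{P\in\mathcal P_i}\int_0^T(w_i-\tau_P)\tilde f_P\tag{5}$$
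over all flows over time $\tilde f$, where $w$ denotes the ages of $f$ itself.

### B.2 Proof of Theorem 3

We use Fan's inequality [9]. Let $\mathcal F$ be a non-empty compact convex subset of a Hausdorff topological vector space. Let $\Psi\colon\mathcal F^2\to\mathbb R$ be lower semicontinuous in its first argument, concave in its second, and zero on the diagonal. Then some $f$ satisfies $\Psi(f,\tilde f)\le0$ for all $\tilde f$.

Let $\mathcal F$ be the set of flows over time. It is bounded, closed and convex in $L^2$, so it is compact and metrizable in the weak topology. Put $\Psi(f,\tilde f)=\operatorname{val}_w(\tilde f)-\operatorname{val}_w(f)$, where $w$ belongs to $f$. Only lower semicontinuity needs proof.

Let $f^m\to f$ weakly. Then $A^m_i\to A_i$ pointwise. The function $\varrho_i$ is increasing and right-continuous, hence upper semicontinuous. So $\liminf w_i^m\ge w_i$ pointwise. The ages are uniformly bounded and $\tilde f\ge0$, so Fatou's lemma gives $\liminf\operatorname{val}_{w^m}(\tilde f)\ge\operatorname{val}_w(\tilde f)$.

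Substituting $\phi=A_i(\theta)$ gives
$$\int_0^Tw_ia_i=\int_0^T\theta\,a_i(\theta)\,d\theta-\int_0^{A_i(T)}\varrho_i(\phi)\,d\phi.$$
This is weakly continuous in $f$, and therefore so is $\operatorname{val}_w(f)$. Fan's inequality now yields a flow that maximizes (5) for its own ages. ∎

### B.3 Proof of Theorem 5

The functions $\xi\mapsto A_i(k+\xi)$ are monotone. Finitely many points therefore cut $[0,1]$ into open intervals on which each of these functions stays in one piece. Fix such an interval $J$. On $J$, the vector $\mathbf r$ is constant and $\mathbf w$ is Lipschitz continuous.

Call $\xi\in J$ *regular* if $\mathbf w$ and $H\circ\mathbf w$ are differentiable at $\xi$, $\mathbf w'(\xi)=\mathbf 1-a(x(\xi))/\mathbf r$, and $x(\xi)\in X(\mathbf w(\xi))$. Almost all points are regular.

Let $\xi$ be regular and $y\in X(\mathbf w(\xi))$. The non-negative function $\zeta\mapsto g(y,\mathbf w(\zeta))$ vanishes at $\xi$, so its derivative there is zero. That is,
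$$(H\circ\mathbf w)'(\xi)=\mathbf w'(\xi)\cdot a(y).\tag{6}$$
Hence $\mathbf w'(\xi)\cdot(a(y)-a(x(\xi)))=0$ for all such $y$. As a function of $a$, the objective of (TF) has gradient $-2\mathbf w'(\xi)$ at $a(x(\xi))$. By convexity, $x(\xi)$ is a minimizer. ∎

### B.4 Proof of Theorem 6

Fix $J$ as in B.3. Put $\langle u,v\rangle=\sum_j\mathbf r_ju_jv_j$ and $\Phi(\mathbf z)=H(\mathbf z)-\mathbf r\cdot\mathbf z$. At a regular point $\xi$, the vector $a(x(\xi))$ is a subgradient of $H$ at $\mathbf w(\xi)$. Together with (6), this gives for all $\mathbf z$
$$\Phi(\mathbf z)\ge\Phi(\mathbf w(\xi))-\langle\mathbf w'(\xi),\mathbf z-\mathbf w(\xi)\rangle,\qquad(\Phi\circ\mathbf w)'(\xi)=-\|\mathbf w'(\xi)\|^2.\tag{7}$$

Adding the inequalities for two regular points $\xi,\zeta$ yields
$$\langle\mathbf w'(\zeta)-\mathbf w'(\xi),\mathbf w(\zeta)-\mathbf w(\xi)\rangle\le0.$$
So for each $u>0$, the function $\|\mathbf w(\xi+u)-\mathbf w(\xi)\|$ is non-increasing in $\xi$ as long as $\xi,\xi+u\in J$. Dividing by $u$ and letting $u\to0$ shows that $\|\mathbf w'\|$ is non-increasing on the regular points.

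By Theorem 5, $\mathbf w'(\xi)$ is determined by the face $X(\mathbf w(\xi))$, so it takes finitely many values. Thus finitely many points cut $J$ into open intervals on whose regular points $\|\mathbf w'\|$ is a constant $\kappa$. These intervals are the phases.

For regular points $\xi<\zeta$ in one phase, (7) gives
$$\kappa^2(\zeta-\xi)=\Phi(\mathbf w(\xi))-\Phi(\mathbf w(\zeta))\le\int_\xi^\zeta\langle\mathbf w'(\xi),\mathbf w'(\eta)\rangle\,d\eta.$$
Therefore $\int_\xi^\zeta\|\mathbf w'(\eta)-\mathbf w'(\xi)\|^2d\eta\le0$. So $\mathbf w$ and the arrival curves are affine on the phase. By (7), $H\circ\mathbf w$ is affine there too.

For each $y\in X$, the function $g(y,\mathbf w(\cdot))$ is now affine and non-negative on the open phase. It vanishes either everywhere or nowhere, so the optimal face is constant. We may replace $x(\cdot)$ on the phase by one thin flow without changing the arrival curves.

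Finally, take optimal dual solutions for the limits of $\mathbf w$ at the two ends of the phase, and interpolate linearly. The result is dual feasible. It is optimal because $H\circ\mathbf w$ is affine. ∎

### B.5 Proof of Theorem 7

A *pattern* of length $p$ specifies, for each $m\le p$, a non-empty face of $X$ and a piece of $\varrho_i$ for each $(i,k)\in I$. There are finitely many patterns of each length. Given a pattern, compute for each $m$ a rational minimizer $x^m$ of the objective of (TF) on the specified face, using the rates of the specified pieces.

Consider the flow that uses $x^1,\dots,x^p$ on consecutive intervals of lengths $\alpha_m\ge0$, where $\sum_m\alpha_m=1$. On the $m$-th interval, let $\hat{\mathbf w}$ be the ages computed from the affine formulas of the specified pieces. At both ends of this interval we require that

- each $A_i(k+\xi)$ lies in the closure of its specified piece, and
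- $x^m$ is at least as good for $\hat{\mathbf w}$ as every vertex of $X$.

These are rational linear inequalities in $\alpha$. By Theorems 3 and 6, they are feasible for some pattern. Enumerating patterns by length therefore finds a rational solution.

Every solution is an equilibrium. By linear interpolation, $x^m$ is optimal for $\hat{\mathbf w}$ throughout its interval. In the interior we have $\mathbf w_{i,k}=\hat{\mathbf w}_{i,k}$, unless $A_i(k+\xi)$ stays at the right endpoint of its piece. In that case $a_{i,k}(x^m)=0$ and $\mathbf w_{i,k}\le\hat{\mathbf w}_{i,k}$. Lowering such coordinates keeps $x^m$ optimal, so Lemma 2 applies. ∎

### B.6 Proof of Lemma 8

Let $T$ exceed all release and arrival times, and let $M_i$ be the supply of commodity $i$. Let $f_P$ be the arrival rate via $P$ in the FIFO Nash flow. No queue follows a bottleneck $e$, so $f_e$ is its FIFO outflow rate. Thus $f$ is a flow over time.

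Let $z_e(u)$ be the queue volume at the head of $e$, with $z_e(u)=0$ for $u\le0$. A particle that joins the queue at time $u$ leaves at $Y_e(u)=u+z_e(u)/\nu_e$. This function is continuous and non-decreasing. For $\theta<T$ define
$$q_e(\theta)=\theta-\max\{u:Y_e(u)\le\theta\}\ge0.$$
If $q_e(\theta)>0$, then $z_e(\theta)>0$, and a positive queue operates at capacity. This proves (N3).

Let $P$ have the bottleneck $e$. A particle released at $\vartheta$ arrives via $P$ at time $\Lambda_P(\vartheta)=Y_e(\vartheta+\tau_P-\sigma_{P,e})+\sigma_{P,e}$. Hence, for $\theta<T$,
$$\Lambda_P(\vartheta)\le\theta\iff\vartheta\le\theta-c_P(\theta).\tag{8}$$
Almost every particle $\phi<M_i$ arrives at time $\lambda_i(\phi)=\min_{P\in\mathcal P_i}\Lambda_P(\varrho_i(\phi))$, which is non-decreasing in $\phi$. Since $A_i$ is continuous, $\lambda_i$ is strictly increasing, and so $A_i(\lambda_i(\phi))=\phi$.

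If $A_i(\theta)=M_i$, then $w_i(\theta)<0$ and (N1) holds. Otherwise, each $\phi\in(A_i(\theta),M_i)$ has $\lambda_i(\phi)>\theta$. By (8), $\varrho_i(\phi)>\theta-c_P(\theta)$ for all $P\in\mathcal P_i$. Letting $\phi$ decrease to $A_i(\theta)$ proves (N1).

If particle $\phi$ arrives via $P$ at time $\theta=\lambda_i(\phi)$, then (8) gives $w_i(\theta)=\theta-\varrho_i(\phi)\ge c_P(\theta)$. This covers almost all $\theta$ with $f_P(\theta)>0$ and proves (N2). ∎

### B.7 Proof of Lemma 10

Put $\delta=\mathbf w-\tilde{\mathbf w}$ and $\gamma=\Gamma(f)+\Gamma(\tilde f)$. Then $\delta'=-(a(x)-a(\tilde x))/\mathbf r$ and $\|\delta'\|\le2L$ almost everywhere. Apply (4) to $x(\xi),\tilde x(\xi),\mathbf w(\zeta),\tilde{\mathbf w}(\zeta)$. Its left side is non-negative, so for almost all $\xi$ and all $\zeta$,
$$\langle\delta'(\xi),\delta(\zeta)\rangle\le g(x(\xi),\mathbf w(\zeta))+g(\tilde x(\xi),\tilde{\mathbf w}(\zeta)).\tag{9}$$

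**Step 1: The distance hardly shrinks.** Let $b\in[0,1]$. Taking $\zeta=\xi$ in (9) and integrating over $[b,1]$ gives $\|\delta(1)\|^2\le\|\delta(b)\|^2+2\gamma$. The boundary conditions in (2) give $\|\delta(0)\|\le\|\delta(1)\|$. Hence
$$\int_0^b\langle\delta',\delta\rangle=\tfrac12\|\delta(b)\|^2-\tfrac12\|\delta(0)\|^2\ge-\gamma.\tag{10}$$

**Step 2: Time shifts.** Let $u\in[0,1]$. Applying (4) to $x(\xi),x(\xi+u),\mathbf w(\xi),\mathbf w(\xi+u)$ gives
$$g(x(\xi),\mathbf w(\xi+u))\le g(x(\xi),\mathbf w(\xi))+g(x(\xi+u),\mathbf w(\xi+u))-\frac12\frac{d}{d\xi}\|\mathbf w(\xi+u)-\mathbf w(\xi)\|^2.$$
The integral of the right side over $[0,1-u]$ is at most $2\Gamma(f)+L^2u^2/2$. The analogous bound holds for $\tilde f$. Using (9) with $\zeta=\xi+u$, and then (10), we get
$$\int_0^{1-u}\langle\delta'(\xi),\delta(\xi+u)-\delta(\xi)\rangle\,d\xi\le3\gamma+L^2u^2.$$
Extend $\delta$ continuously to $\mathbb R$ by constants. On $[1-u,1]$ the integrand is at most $4L^2(1-\xi)$. Thus
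$$K(u):=\int_{\mathbb R}\langle\delta'(\xi),\delta(\xi+u)-\delta(\xi)\rangle\,d\xi\le3\gamma+3L^2u^2.$$

**Step 3: The difference is almost constant.** Let $0<h\le1$. Differentiating $\|\delta(\xi)-\delta(\xi-u)\|^2$ with respect to $u$ and applying Fubini's theorem gives
$$\int_{\mathbb R}\|\delta(\xi)-\delta(\xi-h)\|^2\,d\xi=2\int_0^hK(u)\,du\le6\gamma h+2L^2h^3.$$
For $b\in[0,1]$ we have
$$\frac1h\int_0^b\big(\delta(\xi)-\delta(\xi-h)\big)\,d\xi=\frac1h\int_{b-h}^b\delta(\xi)\,d\xi-\delta(0).$$
The average on the right is within $Lh$ of $\delta(b)$. The Cauchy–Schwarz inequality yields
$$\|\delta(b)-\delta(0)\|\le Lh+\sqrt{6\gamma/h+2L^2h}.$$
If $0<\gamma\le L^2$, choose $h=\sqrt\gamma/L$ to obtain
$$\|\delta(b)-\delta(0)\|\le4\sqrt L\,\gamma^{1/4}.\tag{11}$$
For $\gamma=0$, this follows by letting $h\to0$. For $\gamma>L^2$, it follows from $\|\delta'\|\le2L$.

**Step 4: Unfolding.** By (2),
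$$w_i(k+b)-\tilde w_i(k+b)=\sum_{k'<k}\big(\delta_{i,k'}(1)-\delta_{i,k'}(0)\big)+\delta_{i,k}(b)-\delta_{i,k}(0).$$
By (11) and Cauchy–Schwarz, the absolute value is at most $(\sqrt k+1)\cdot4\sqrt{L/r_i}\,\gamma^{1/4}$. Finally, $\sqrt k+1\le2\sqrt T$. ∎

### B.8 Proof of Theorem 12

Divide $[0,1)$ into $N$ equal slots with midpoints $\zeta_m$. Consider flows that take a constant value $x^m\in X$ on slot $m$, and minimize
$$\Gamma_N=\frac1N\sum_{m=1}^Ng(x^m,\mathbf w(\zeta_m)).$$
Since $\mathbf w$ is affine on each slot, $\Gamma_N$ equals (3) with $\int H(\mathbf w)$ replaced by its midpoint sum.

The time-expanded network is acyclic, so its arc flows decompose into routes with the same arrival rates and total transit time. We can therefore write both the $x^m$ and the linear program (1) in arc variables. Replacing each $H(\mathbf w(\zeta_m))$ by its dual minimization problem gives one convex quadratic program. Its size is polynomial in the input, $T$ and $N$, and it can be solved exactly in time polynomial in that size [15].

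Let $f^*$ be an equilibrium, and let $\bar f$ arise by averaging it over each slot. Their ages agree at slot boundaries. Hence $\|\bar{\mathbf w}(\zeta_m)-\mathbf w^*(\xi)\|\le L/N$ for $\xi$ in slot $m$. As $g$ is affine in its first argument, Lemma 16 gives $\Gamma_N(\bar f)\le2L^2/N$.

The same lemma gives $\Gamma\le\Gamma_N+L^2/N$ for flows that are constant on slots. So the computed flow has gap at most $3L^2/N$. By Lemma 10, any
$$N\ge\frac{3\cdot8^4\,T^2L^4}{r_{\min}^2\,\varepsilon^4}$$
ensures $|A_i-A_i^*|=r_i|w_i-w_i^*|\le\varepsilon r_i$.

Every route contains a bottleneck, so $a_j(x)\le T\sum_{e\in B}\nu_e$ on $X$. We can thus choose $L$ such that $L^2/r_{\min}$ is polynomial in $n$, $|E|$, $T$ and $U$. ∎

### B.9 Proof of Theorem 13

Suppose that the ages are bounded. Averaging an equilibrium over $[0,T]$ gives a feasible static flow with values $A_i(T)/T$. These tend to $r_i$ as $T\to\infty$, and the set of feasible value vectors is closed.

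Conversely, let $y$ be a feasible static path flow with values $r=(r_i)$ and minimum cost $\tau(y)$. By linear programming duality there are $w^*\in\mathbb R^n$ and $q^*\in\mathbb R^E_{\ge0}$ with
$$w_i^*\le\tau_P+\sum_{e\in P}q_e^*\quad(P\in\mathcal P_i),\qquad\tau(y)=r\cdot w^*-\nu\cdot q^*.$$
Fix an equilibrium and $\theta\le T$, and put $\Pi=\sum_e\nu_e\int_0^\theta q_e$. Multiplying (N1) by $y_P$, summing and integrating gives
$$\Pi\ge\int_0^\theta r\cdot w-\theta\,\tau(y)=\int_0^\theta r\cdot(w-w^*)+\theta\,\nu\cdot q^*.\tag{12}$$

By (N3), $\Pi$ is the total charge for all arc exits up to time $\theta$. Two kinds of flow contribute to it.

Flow that has arrived by time $\theta$ sends at most $\theta\nu_e$ through each arc $e$. By (N2), it contributes
$$\sum_i\sum_{P\in\mathcal P_i}\int_0^\theta(w_i-\tau_P)f_P\le\int_0^\theta a\cdot(w-w^*)+\theta\,\nu\cdot q^*.$$

Flow that is in transit at time $\theta$ has volume at most $Z=\sum_e\nu_e\tau_e$. Such a particle arrives at some time $\vartheta>\theta$ with $\vartheta-\tau_P\le\theta$. Its entire charge is $\vartheta-\tau_P-A_i(\vartheta)/r_i\le w_i(\theta)$.

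Combining these bounds with (12) gives
$$\int_0^\theta(r-a)\cdot(w-w^*)\le Z\max_i|w_i(\theta)|.$$
Write $|v|_r^2=\sum_ir_iv_i^2$. Since $r_i-a_i=r_iw_i'$ and $w(0)=0$, the left side equals $\frac12|w(\theta)-w^*|_r^2-\frac12|w^*|_r^2$. It follows that
$$|w(\theta)|_r\le2|w^*|_r+2Z/\sqrt{r_{\min}},$$
and this bound does not depend on $T$. ∎

### B.10 Proof of Theorem 14

Let the inflow end by time $\Theta$, and let $M$ be the total supply. Suppose that part of the supply of commodity $i$ does not arrive. Fix a simple path $P\in\mathcal P_i$ and assume $T>\Theta+\tau_P$. Then $w_i(\theta)\ge\theta-\Theta$ on $[0,T)$. By (N1) and Lemma 17,
$$\tfrac12(T-\Theta-\tau_P)^2\le\sum_{e\in P}\int_0^Tq_e\le\frac{MT}{\min_{e\in B}\nu_e}.$$
This fails for large $T$, so the whole supply arrives.

Let $C$ and $C^*$ be the total arrival times of the equilibrium and of a schedule. Consider a particle $\phi$ of commodity $i$ with equilibrium arrival time $\ell$. In the schedule, let it use route $P$ and arrive at time $\ell^*\ge\varrho_i(\phi)+\tau_P$. For $\theta<\ell$ we have $A_i(\theta)\le\phi$. So for almost all such $\theta\ge0$, (N1) gives
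$$\sum_{e\in P}q_e(\theta-\sigma_{P,e})\ge\theta-\varrho_i(\phi)-\tau_P\ge\theta-\ell^*.$$

Let $\theta>4\ell^*$ and $\vartheta=\theta-\sigma_{P,e}$. Since $0\le\sigma_{P,e}\le\ell^*$, we have $\vartheta>3\ell^*$ and $\theta-\ell^*\ge\frac34\vartheta$. Divide the last display by $\theta-\ell^*$ and integrate over $(4\ell^*,\ell)$. This gives
$$\ell-4\ell^*\le\frac43\sum_{e\in P}\int_{3\ell^*}^\infty\frac{q_e(\vartheta)}{\vartheta}\,d\vartheta,$$
which also holds trivially if $\ell\le4\ell^*$.

In the schedule, the particles with $\ell^*\le\vartheta/3$ send at most $\nu_e\vartheta/3$ through $e$, counted with multiplicity. Integrating over all particles and applying Lemma 17 yields
$$C-4C^*\le\frac49\sum_{e\in B}\nu_e\int_0^Tq_e\le\frac49\,C.$$
Hence $C\le\frac{36}5C^*$. ∎

### B.11 Proof of Theorem 15

We drop the commodity index. Let $P_1,P_2,\dots$ be the successive shortest $s$-$t$-paths, with flow values $y_j$ and lengths $d_1\le d_2\le\cdots$. Let $\operatorname{dist}_j$ denote distance in the residual network in which $P_j$ is chosen. We use two standard facts [10, 11, 25]:

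- For every node $v$, both $\operatorname{dist}_j(s,v)$ and $\operatorname{dist}_j(v,t)$ are non-decreasing in $j$.
- At most $\mu(c)=\sum_jy_j(c-d_j)^+$ units can travel from $s$ to $t$ within a time window of length $c$, even if waiting is allowed.

**Construction.** Truncate the values at a total of $r$ by setting $\bar y_j=\min\{y_j,(r-\sum_{j'<j}y_{j'})^+\}$. Put $\bar y(c)=\sum_{j:\,d_j\le c}\bar y_j$. Let $w$ be the continuous piecewise linear function with $w(0)=0$ and right derivative $1-\bar y(w)/r\in[0,1]$. If $\bar y_j<y_j$, then $\bar y(d_j)=r$, so $w$ never exceeds $d_j$. Consequently
$$\mu(w(\theta))=\sum_j\bar y_j\,(w(\theta)-d_j)^+.$$

For $\bar y_j>0$, let $\theta_j$ be the first time with $w(\theta_j)=d_j$. Send flow at rate $\bar y_j$ along $P_j$ so that it arrives during $[\theta_j,T)$. On backward arcs it cancels flow. It passes a node $v$ of $P_j$ during
$$\big[\theta_j-d_j+\operatorname{dist}_j(s,v),\ T-\operatorname{dist}_j(v,t)\big).$$

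Since $w'\le1$, the numbers $\theta_j-d_j$ are non-negative and non-decreasing. Among the paths through $v$, these intervals therefore lie in $[0,T)$ and shrink as $j$ grows. So at any time, the paths contributing to an arc form an initial segment of those that use it in either direction. The flow rate on the arc equals its value in an intermediate feasible static flow, and thus lies in $[0,\nu_e]$.

Flow is conserved, and the time-expanded network is acyclic. Decomposing into routes gives a flow over time $f$. Its arrival rate is $\bar y(w)=r(1-w')$, so its age function is $w$. Moreover,
$$\operatorname{val}_w(f)=\sum_j\bar y_j\int_0^T(w-d_j)^+=\int_0^T\mu(w).$$

**The flow is an equilibrium.** Put $u(\theta)=\theta-w(\theta)$, which is non-decreasing. For $z\in[0,T]$ let $b(z)=\max\{\theta\in[0,T]:u(\theta)\le z\}$. A trip arriving via $P$ at time $\theta$ has value $w(\theta)-\tau_P$ in (5). This is at most the measure of the set of $z$ with $u(\theta)\le z\le\theta-\tau_P$. For fixed $z$, all trips with this property take place within $[z,b(z)]$. Every flow over time $\tilde f$ therefore satisfies
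$$\operatorname{val}_w(\tilde f)\le\int_0^T\mu(b(z)-z)\,dz=\int_0^T\mu(w)(1-w')\,d\theta+\int_0^{w(T)}\mu(c)\,dc=\int_0^T\mu(w).$$
The first equality splits the integral at $u(T)$ and substitutes $z=u(\theta)$ in the first part. So $f$ maximizes (5) and is an equilibrium. By Theorem 11, every equilibrium has the age function $w$.

**The bound.** Let $c=w(\theta)$, so that $M=r(\theta-c)>0$. By Cauchy–Schwarz,
$$\mu(c)=\int_0^\theta\bar y(w)\,w'=r\int_0^\theta w'(1-w')\le r\Big(c-\frac{c^2}\theta\Big).$$
Suppose that a schedule delivers $M$ units by time $\theta^*$. At most $r(\theta^*-c)^+$ of them depart before time $\theta^*-c$, and at most $\mu(c)$ depart later. This gives $(\theta^*-c)^+\ge(\theta-c)^2/\theta>0$, and so
$$\theta^*\ge c+\frac{(\theta-c)^2}\theta\ge\frac34\,\theta.$$

For tightness, take two parallel arcs of capacity 1 with transit times 0 and 1, and let $r=2$ and $T\ge2$. The equilibrium uses only the first arc until time 2, when it has delivered 2 units. Using both arcs from the start delivers 2 units by time $3/2$. ∎
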